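\documentclass{amsart}
\usepackage{amssymb,amsfonts}
\usepackage{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\ch}{ch}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scenario}[theorem]{Scenario}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\begin{document}

\title[Neighbor Ballots for Cyclic Orders]{Neighbor Ballots for Cyclic Orders,\\ Nil Algebras, and Matrix Invariants}
\author{Claude}
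\date{Autonomous unpublished manuscript}

\begin{abstract}
A voter who is asked how $n$ people should sit at a round table may find it easiest to name a few ordered pairs who ought to be neighbors. The ROLO ballots of Crisman, Holleran, Martin, and Noonan name two such pairs. We ask how much of the $(n-1)!$-dimensional space of profiles can be seen by ballots that name $j$ pairs.

We find the dimension and the character of the visible space whenever $n\ge 2j+2$. In this range, a function of degree at most $j$ on permutations that vanishes on all cyclic orders is a combination of monomials of degree at most $j$ that contain a short cycle.

There are two consequences for algebra in characteristic zero. We obtain the dimension and character of the multilinear consequences of $x^N=0$ in every degree below $2N$; for general $N$, explicit formulas were known through degree $N+2$. We also show that the minimal generators of the ring of invariants of any number of $N\times N$ matrices satisfy no relation of degree at most $2N$.
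\end{abstract}

\maketitle

\section{Introduction}

\subsection{Short ballots and lost information}

A points-based voting rule is a linear map followed by a choice of winners. One can therefore ask which part of a profile it uses. That part, the orthogonal complement of the kernel, is called the \emph{effective space} in \cite{DEMO}.

Crisman, Holleran, Martin, and Noonan \cite{CHMN} brought this point of view to elections whose outcome is a cyclic order. They proposed the ROLO ballot, on which a voter names one person together with a right-hand and a left-hand neighbor, and they described all neutral points-based rules on such ballots for four people. At a larger table, two adjacencies say rather little. It is natural to allow more of them, and to ask what is gained.

\subsection{A scenario}

\begin{scenario}\label{scen:dinner}
Six people are to be seated, and there are two voters. In one electorate the favorite seatings are $(ABCDEF)$ and $(ACBDFE)$. In another they are $(ABCDFE)$ and $(ACBDEF)$. For each ordered pair of people, the host counts the voters who want the second seated directly after the first. The two electorates give identical counts.

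If the host counts requests two at a time, the difference appears. Only the first electorate has a voter who wants both $C$ after $B$ and $F$ after $E$. How much can a host learn by counting requests $j$ at a time?
\end{scenario}

\subsection{Neighbor ballots}

Let $X$ be a set of $n$ people and $S(X)$ its group of permutations. We identify a cyclic order with the $n$-cycle sending each person to the next one clockwise, and write $CO(X)$ or $CO_n$ for the set of these. Renaming people acts by conjugation. Profiles of cyclic orders and vectors of scores are both functions $CO_n\to\Q$.

\begin{definition}
A \emph{request} is a pair $(a,b)$ of people, and $\sigma\in S(X)$ \emph{grants} it if $\sigma(a)=b$. Let $x_{ab}(\sigma)$ be $1$ in that case and $0$ otherwise. For a set $E$ of requests, put $x_E=\prod_{(a,b)\in E}x_{ab}$. A \emph{$j$-neighbor ballot} is a set of $j$ requests that are all granted by some one cyclic order.

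Let $F_j(X)$ be the span of the functions $x_E$ on $S(X)$ with $|E|\le j$. Let $V_j(X)$, or $V_j(n)$, be the space of restrictions of its elements to $CO(X)$. Both spaces are zero for $j<0$.
\end{definition}

Since $\sum_b x_{ab}=1$, for $0\le j<n$ the space $V_j(n)$ is spanned by the $x_E$ with $E$ a $j$-neighbor ballot. It answers three questions about voting.
\begin{itemize}
\item Two profiles give the host the same counts for all $j$-neighbor ballots exactly when their difference is orthogonal to $V_j(n)$.
\item Suppose the points that a $j$-neighbor ballot gives to a cyclic order depend only on which of its requests are granted. Then every vector of scores lies in $V_j(n)$. If a point is given only when all requests are granted, the image is all of $V_j(n)$.\footnote{The ROLO ballot $A\{D,C\}$ is the $2$-neighbor ballot $\{(D,A),(A,C)\}$, so the rules ROLO($x$,1) of \cite{CHMN} have their scores in $V_2$. We do not require the requests on a ballot to form a single run.}
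\item Suppose voters submit whole cyclic orders, and a vote for $g$ gives $\binom{r}{j}$ points to $h$ when $g$ and $h$ grant $r$ requests in common. The matrix of this rule is $\sum_E x_Ex_E^T$, summed over $j$-neighbor ballots, so its effective space is $V_j(n)$.
\end{itemize}

Write $S^\lambda$ for the Specht module, $\chi_\lambda$ for its character, and $d_\lambda$ for its dimension. The partition $(m,\mu)$ is $\mu$ with a new first row of length $m$.

\begin{theorem}\label{thm:main}
Let $j\ge0$ and $n\ge 2j+2$. Then
\begin{equation}\label{eq:dim}
\dim V_j(n)=\sum_{\mu\vdash j} d_{(n-j,\mu)}\,d_{(n-j-1,\mu)}.
\end{equation}
The character of $V_j(n)$ at $g\in S_n$ is
\begin{equation}\label{eq:char}
\sum_K\ \prod_{c\in K}(-|c|)\sum_{\substack{\lambda\vdash n-\|K\|\\ \lambda_1\ge n-j}}\chi_\lambda(g\setminus K)^2 .
\end{equation}
Here $K$ runs over the sets of cycles of $g$ with pairwise different lengths $|c|$, including the empty set. The sum of these lengths is $\|K\|$, and $g\setminus K$ is $g$ with those cycles removed.
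\end{theorem}

The range is the best possible for every $j\ge2$, in that \eqref{eq:dim} fails at $n=2j+1$ (Remark \ref{rem:sharp}).

These spaces have appeared under other names. The number $\dim V_1(n)-1$ is the classical dimension of the asymmetric traveling salesman polytope \cite{GP}. The quotients $V_j/V_{j-1}$ are the graded pieces of the orbit harmonics ring of the $n$-cycles. Such rings have been described for all permutations \cite{Rhoades}, for involutions \cite{LMRZ}, and recently for derangements \cite{LLR}. Derangements forbid cycles of length one, while we must forbid every shorter cycle at once.

The closest earlier results concern nil algebras. The space $V_j(N+j+1)$ consists of the multilinear consequences of $x^N=0$ in degree $N+j$. Olsson and Regev described it for $j=1$, and Benanti and Drensky \cite{BDnil} for $j=2$. Romano, who studies these modules for fixed $j$ and large $N$, records these as the only cases in which the dimension and decomposition were known \cite[Section 5.3]{Romano}. Theorem \ref{thm:main} covers all $j\le N-1$.

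For invariants of arbitrarily many $N\times N$ matrices, the first relation among minimal generators has degree $5$ when $N=2$, which is classical, and degree $7$ when $N=3$ \cite{BDtrace}. Two $4\times4$ matrices are treated in \cite{DL}. We show for every $N$ that there is no relation through degree $2N$.

The plan is as follows.
\begin{itemize}
\item Section \ref{sec:small} applies Theorem \ref{thm:main} to small tables.
\item Section \ref{sec:rep} deduces it from Theorem \ref{thm:tables}, a statement about seatings at several tables.
\item Sections \ref{sec:marked} and \ref{sec:proof} prove that statement.
\item Section \ref{sec:algebra} gives the consequences for nil algebras and matrix invariants.
\end{itemize}

\section{Neighbor ballots for small $n$}\label{sec:small}

\begin{example}
Let $j=1$ and $n\ge4$. If $g$ has $r$ fixed points, then \eqref{eq:char} equals $1+(r-1)^2-r$. Hence
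$$V_1(n)\simeq S^{(n)}\oplus S^{(n-2,2)}\oplus S^{(n-2,1,1)}.$$
For $n=4$ this is the decomposition of the whole profile space found in \cite{CHMN}, so single requests lose nothing.

For $n=5$, comparison with \cite{CHMN} shows that the lost part is $S^{(3,1,1)}\oplus S^{(2,2,1)}\oplus S^{(1^5)}$. The two five-dimensional spaces exhibited there thus play opposite roles. Counting neighbors retains $S^{(3,2)}$ and discards $S^{(2,2,1)}$.
\end{example}

\begin{example}
For $j=2$ and $n\ge6$, formula \eqref{eq:dim} gives
$$\dim V_2(n)=\tfrac12(n-1)(n-3)(n^2-4n+2),$$
in agreement with \cite[Corollary 5.11]{Romano}. The host in Scenario \ref{scen:dinner} sees $20$ of the $120$ dimensions with single requests, and $105$ with pairs. The remaining $15$ match the degree-six generators for invariants of $3\times3$ matrices, which have shapes $(3,3)$ and $(3,1,1,1)$ \cite[Proposition 1.3]{BDtrace}.
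\end{example}

Further values are in Figure \ref{fig:dims}.

\begin{figure}[ht]
$$\begin{array}{c|rrrrrrr}
n&4&5&6&7&8&9&10\\ \hline
j=1&6&12&20&30&42&56&72\\
j=2&&&105&276&595&1128&1953\\
j=3&&&&&3332&10024&25104\\
j=4&&&&&&&156780\\ \hline
(n-1)!&6&24&120&720&5040&40320&362880
\end{array}$$
\caption{The dimension of $V_j(n)$ for $n\ge 2j+2$}
\label{fig:dims}
\end{figure}

\section{Representation Theory}\label{sec:rep}

Think of an arbitrary permutation as a seating at several tables, one for each cycle. Allowing all such seatings gives us more symmetry, since we can multiply on both sides.

Identify functions on $S(X)$ with the group algebra $\Q S(X)$. This is the direct sum of \emph{blocks} isomorphic to $\operatorname{End}(S^\lambda)$, for $\lambda\vdash n$; see \cite{Sagan} for background. We use the following known result.

\begin{prop}[{\cite[Theorem 7]{EFP}; see also \cite{Rhoades}}]\label{prop:blocks}
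The space $F_j(X)$ is the sum of the blocks with $\lambda_1\ge n-j$.
\end{prop}

Write $\nu\nearrow\lambda$ when $\lambda$ is $\nu$ with one box added. By the branching rule,
\begin{equation}\label{eq:branch}
d_\lambda=\sum_{\nu\nearrow\lambda}d_\nu\quad(\lambda\vdash n),\qquad
n\,d_\nu=\sum_{\nu\nearrow\lambda}d_\lambda\quad(\nu\vdash n-1).
\end{equation}

Our task is to find the kernel of the restriction $F_j\to V_j$. Some of its elements are easy to produce.

\begin{notation}\label{not:lift}
A function $f$ on $S(X)$ has \emph{depth at least $k$} if it vanishes on every permutation with fewer than $k$ cycles. For $B\subsetneq X$ and $\rho\in S(B)$, write $|\rho|=|B|$ and
$$f_\rho(\gamma)=f(\rho\gamma)\qquad(\gamma\in CO(X\setminus B)).$$
Thus $\rho$ prescribes the side tables and $\gamma$ is the main table. We allow $B=\emptyset$.

For $h\in F_t(X\setminus B)$, let $x_\rho h$ equal $h(\pi)$ at $\rho\pi$ for each $\pi\in S(X\setminus B)$, and zero elsewhere. It is the product of $h$ and $\prod_{a\in B}x_{a\rho(a)}$, so it lies in $F_{t+|\rho|}(X)$. If $\rho$ has $k-1$ cycles, then $x_\rho h$ has depth at least $k$. Among permutations with exactly $k$ cycles, it is supported on those of the form $\rho\gamma$.
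\end{notation}

The main work is to show that this construction accounts for everything.

\begin{theorem}\label{thm:tables}
Let $j\ge 0$, $n\ge2j+2$, and $k\ge1$, and let $f\in F_j(X)$ have depth at least $k$.
\begin{enumerate}
\item[(a)] If $\sigma$ has exactly $k$ cycles, all of length less than $n-j$, then $f(\sigma)=0$.
\item[(b)] If $\rho$ has exactly $k-1$ cycles and $|\rho|\le j+1$, then $f_\rho\in V_{j-|\rho|}$.
\end{enumerate}
\end{theorem}

For $|\rho|=j+1$, part (b) says that $f_\rho=0$. This case follows from (a), since $j+1<n-j$, and is included for convenience. We prove the theorem in Section \ref{sec:proof}, and first draw its consequences.

\begin{cor}\label{cor:decomp}
Let $n\ge2j+2$. As modules for conjugation,
\begin{equation}\label{eq:decomp}
F_j(X)\simeq\bigoplus_{B\subseteq X,\ |B|\le j}\Q S(B)\otimes V_{j-|B|}(X\setminus B).
\end{equation}
Every $f\in F_j(X)$ that vanishes on $CO(X)$ is a combination of functions $x_E$ in which $|E|\le j$ and $E$ contains a directed cycle (possibly a loop).
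\end{cor}

\begin{proof}
A permutation with a cycle of length at least $n-j$ is $\rho\gamma$ with $|\rho|\le j$ in exactly one way, because $n-j>n/2$. By (b), the map $f\mapsto(f_\rho)$ sends the elements of depth at least $k$ into $\bigoplus_\rho V_{j-|\rho|}$, where $\rho$ has $k-1$ cycles and $|\rho|\le j$. By (a), its kernel consists of the elements of depth at least $k+1$. It is onto by Notation \ref{not:lift}, and it commutes with conjugation. Summing over $k$ gives \eqref{eq:decomp}.

If $f$ has depth at least $2$, we may reduce it to zero by subtracting functions $x_\rho h$, successively for $k=2,3,\dots,n$. Each $\rho$ used is nonempty, which proves the last statement.
\end{proof}

Note that this proof uses Theorem \ref{thm:tables} only for the same $n$ and $j$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\phi_j(n)=\dim F_j(X)$. By \eqref{eq:decomp},
\begin{equation}\label{eq:count}
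\phi_j(n)=\sum_{i=0}^j\frac{n!}{(n-i)!}\dim V_{j-i}(n-i).
\end{equation}
The same formula for $(n-1,j-1)$ then gives
\begin{equation}\label{eq:diff}
\dim V_j(n)=\phi_j(n)-n\,\phi_{j-1}(n-1).
\end{equation}
By Proposition \ref{prop:blocks} and \eqref{eq:branch}, $\phi_j(n)$ is the sum of $d_\nu d_\lambda$ over pairs $\nu\nearrow\lambda\vdash n$ with $\lambda_1\ge n-j$. Likewise $n\phi_{j-1}(n-1)$ is the sum over those pairs with $\nu_1\ge n-j$. The pairs left over have $\nu=(n-j-1,\mu)$ and $\lambda=(n-j,\mu)$. This is \eqref{eq:dim}.

For the character, use the Frobenius characteristic $\ch$ and the power sums $p_r$. The conjugation module $\Q S_i$ has characteristic $\sum_{\kappa\vdash i}p_\kappa$, which is the degree-$i$ part of $\prod_r(1-p_r)^{-1}$. Inverting \eqref{eq:decomp} with $n-j$ held fixed therefore gives
$$\ch V_j(n)=\sum_{\kappa}(-1)^{\ell(\kappa)}\,p_\kappa\,\ch F_{j-|\kappa|}(n-|\kappa|),$$
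where $\kappa$ has distinct parts, $\ell(\kappa)$ in number, and $|\kappa|\le j$. The block of $\lambda$ has character $\chi_\lambda^2$ under conjugation. Multiplication by $p_r$ takes a class function $\psi$ to $g\mapsto r\sum_c\psi(g\setminus c)$, summed over the $r$-cycles of $g$. This yields \eqref{eq:char}.
\end{proof}

We end this section with the operations that make induction possible. For $\tau\in S(X-c)$ and $a\in X-c$, let $\tau^{ac}$ be the seating obtained by inserting $c$ directly after $a$. Let $\tau^{cc}$ be the seating in which $c$ sits alone at a new table. Put
$$\Sigma_cf(\tau)=\sum_{a\in X-c}f(\tau^{ac}).$$

\begin{lemma}\label{lem:lower}
Let $f\in F_j(X)$, where $0\le j<n$, and put $N=n-j-1$.
\begin{enumerate}
\item For any $a,c\in X$, the function $\tau\mapsto f(\tau^{ac})$ lies in $F_j(X-c)$. Every element of $F_j(X-c)$ arises in this way from some $f$.
\item The function $L_cf(\tau)=\Sigma_cf(\tau)-Nf(\tau^{cc})$ lies in $F_{j-1}(X-c)$.
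\item For distinct $a,b,c$, the function
$$T_{abc}f(\omega)=Nf(\tau^{ac})-\Sigma_cf(\tau),\qquad\text{where }\tau=\omega^{ab},$$
lies in $F_{j-1}(X-b-c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The $\tau^{ac}$ are the permutations that send $a$ to $c$. On this set, the variables $x_{pq}$ with $p=a$ or $q=c$ are constant. The others are exactly the variables of $\tau$, once a first index $c$ is renamed $a$.

(2) By (1), we may assume that $f=x_E$ for a partial injection $E$ with $|E|=j$.

Suppose $c$ does not occur in $E$. Then $x_E(\tau^{cc})=x_E(\tau)$. Also $x_E(\tau^{ac})=x_E(\tau)$ for the $N$ people $a\in X-c$ outside the domain of $E$, and it is zero for the others. So $L_cf=0$.

If $E$ contains some $(p,c)$, its factor is constant in every term of $L_cf$, and the degree drops.

Otherwise $E=E'\cup\{(c,q)\}$, where $q\ne c$ and $E'$ avoids $c$. Only the term with $a=\tau^{-1}(q)$ can be nonzero. When $\tau$ grants $E'$, this $a$ is outside the domain of $E'$. So $L_cf=x_{E'}$.

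(3) We have $T_{abc}f(\omega)=N\bigl(f(\tau^{ac})-f(\tau^{cc})\bigr)-L_cf(\tau)$. The last term is handled by (1) and (2). The permutations $\tau^{ac}$ and $\tau^{cc}$ differ only at $a$ and $c$, where their values do not depend on $\omega$. So a monomial either takes the same value at both, or has a constant factor in each of the two terms.
\end{proof}

The operator $T_{abc}$ removes two people and lowers the degree by one, so it preserves the inequality $n\ge2j+2$. It also does not change the number of tables.

\section{Seatings with a marked gap}\label{sec:marked}

We will need to know that a function on cyclic orders has low degree if it has low degree whenever one request is granted.

\begin{prop}\label{prop:glue}
Let $e\ge1$ and $n\ge2e+2$, and suppose that Theorem \ref{thm:tables} holds for all $j\le e$. Let $g$ be a function on $CO(X)$. If $\gamma\mapsto g(\gamma^{ac})$ lies in $V_{e-1}(X-c)$ for all distinct $a,c$, then $g\in V_{e-1}(X)$.
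\end{prop}

The proof is at the end of the section. We establish three statements for all permutations by counting dimensions, and then transfer them to cyclic orders one at a time.

\subsection{Any number of tables}

A \emph{marked function} is a function $u(\sigma,a)$ on $S(X)\times X$. The mark $a$ stands for the gap after $a$, where a new person $z$ might be inserted. Put $\Sigma u(\sigma)=\sum_au(\sigma,a)$.

\begin{definition}
For a set $X$ and $e\ge0$, define five spaces of marked functions.
\begin{itemize}
\item $u\in\cP$ if $u(\sigma,a)=p(\sigma)$ for some $p\in F_e(X)$. We identify $\cP$ with $F_e(X)$.
\item $u\in\cM$ if, for all $a,b\in X$, the function $u(\cdot,a)$ agrees on $\{\sigma:\sigma(a)=b\}$ with some element of $F_{e-1}(X)$.
\item $u\in\cR$ if $u(\cdot,a)\in F_e(X)$ for every $a$.
\item $u\in\cC$ if $\sigma\mapsto u(\sigma,\sigma^{-1}(b))$ lies in $F_e(X)$ for every $b$.
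\item $u\in\cG$ if $u(\sigma,a)=\Phi(\sigma^{az})$ for some $\Phi\in F_{e+1}(X+z)$.
\end{itemize}
\end{definition}

Multiplying the pieces of an element of $\cM$ by the variables $x_{ab}$ shows that $\cP+\cM\subseteq\cR\cap\cC$. Also $\Sigma$ maps $\cR+\cC$ into $F_e(X)$ and $\cG$ into $F_{e+1}(X)$.

For a partial injection $E$ on $X$ with $|E|\le e+1$, the choice $\Phi=x_E$ gives an element $u_E\in\cG$. Its value is $x_E(\sigma)$ when $a$ is outside the domain of $E$, and zero otherwise. Thus
\begin{equation}\label{eq:uE}
\Sigma u_E=(n-|E|)\,x_E.
\end{equation}

Now regard a marked function as an element of $A=\Q S(X+z)$, with value $u(\sigma,a)$ at $\sigma^{az}$ and value zero on the subgroup $S(X)$. Let $\epsilon$ be the central idempotent of $\Q S(X)$ that generates the ideal $F_e(X)$. In terms of transpositions, $\sigma^{az}=\sigma\circ(a\;z)=(\sigma(a)\;z)\circ\sigma$. Splitting $A$ into cosets therefore gives
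\begin{equation}\label{eq:ideals}
\epsilon A=\cR\oplus F_e(X),\qquad A\epsilon=\cC\oplus F_e(X),
\end{equation}
where the summand $F_e(X)$ is supported on $S(X)$. For $\lambda\vdash n+1$, the rank of $\epsilon$ on $S^\lambda$ is
$$r_\lambda=\sum_{\mu\nearrow\lambda,\ \mu_1\ge n-e}d_\mu .$$
This is zero unless $\lambda_1\ge n-e$. Hence
\begin{equation}\label{eq:zeroext}
\cR+\cC\subseteq F_{e+1}(X+z)\quad\text{inside }A,
\end{equation}
and in particular $\cR+\cC\subseteq\cG$.

\begin{lemma}\label{lem:all}
Let $e\ge0$ and $n\ge2e+2$.
\begin{enumerate}
\item If $u\in\cG$ and $\Sigma u\in F_e(X)$, then $u\in\cR+\cC$.
\item $\cR\cap\cC=\cP+\cM$.
\item $\cP\cap\cM=F_{e-1}(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\lambda^-$ and $\lambda^+$ for $\lambda$ with a box removed from, or added to, its first row. The bound on $n$ ensures that these are partitions wherever they occur below.

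(1) In the block of $\lambda$, the space $\epsilon A+A\epsilon$ has codimension $(d_\lambda-r_\lambda)^2$. This is zero if $\lambda_1>n-e$, and it is $d_{\lambda^-}^2$ if $\lambda_1=n-e$. Since $\cG$ is obtained from $F_{e+1}(X+z)$ by forgetting the values on $S(X)$,
$$\dim\cG/(\cR+\cC)\le\sum_{\mu\vdash n,\ \mu_1=n-e-1}d_\mu^2=\dim F_{e+1}(X)/F_e(X).$$
By \eqref{eq:uE}, the map $\cG/(\cR+\cC)\to F_{e+1}(X)/F_e(X)$ induced by $\Sigma$ is onto. It is therefore injective.

(3) The subspace $\cP\cap\cM$ of $F_e(X)$ contains $F_{e-1}(X)$. It is stable under left and right multiplication, so it is a sum of blocks. Suppose it contains a block $\mu$ with $\mu_1=n-e$. Then it contains $\chi_\mu$, whose restriction to a point stabilizer $S(X-c)$ must lie in $F_{e-1}(X-c)$. But this restriction involves $\chi_{\mu^-}$, and $\mu^-$ has first row $(n-1)-e$. This contradicts Proposition \ref{prop:blocks}.

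(2) By \eqref{eq:ideals}, $\dim(\cR\cap\cC)=\dim\epsilon A\epsilon-\phi_e(n)=\sum_\lambda r_\lambda^2-\phi_e(n)$.

Take the partitions as an orthonormal basis, and let $U$ and $D$ be the mutually adjoint operators that add and remove a box in all possible ways. They satisfy $DU-UD=I$ \cite{Stanley}. For $v=\sum_{\mu\vdash n,\ \mu_1\ge n-e}d_\mu\,\mu$, our dimension is
$$\|Uv\|^2-\|v\|^2=\|Dv\|^2.$$
By \eqref{eq:branch}, the coefficient of $\nu$ in $Dv$ is $nd_\nu$ if $\nu_1\ge n-e$. It is $d_{\nu^+}$ if $\nu_1=n-e-1$, and zero otherwise. So
$$\dim(\cR\cap\cC)=n^2\phi_{e-1}(n-1)+\phi_e(n)-\phi_{e-1}(n).$$
The first term is $\dim\cM$, by Lemma \ref{lem:lower}(1). By (3), the whole expression is $\dim(\cP+\cM)$.
\end{proof}

\subsection{One table}

A bar over one of the five spaces denotes its restriction to $CO(X)\times X$.

\begin{lemma}\label{lem:one}
Let $e\ge0$. Assume Theorem \ref{thm:tables} for all $j\le e+1$ in parts \textup{(1)} and \textup{(2)}, and for all $j\le e$ in part \textup{(3)}.
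\begin{enumerate}
\item If $n\ge2e+4$, $u\in\ol\cG$, and $\Sigma u\in V_e(X)$, then $u\in\ol\cR+\ol\cC$.
\item If $n\ge2e+3$, then $\ol\cR\cap\ol\cC=\ol\cP+\ol\cM$.
\item If $n\ge2e+2$, then $\ol\cP\cap\ol\cM=V_{e-1}(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Extend $u$ to an element of $\cG$, and choose $p\in F_e(X)$ that agrees with $\Sigma u$ on $CO(X)$. By Corollary \ref{cor:decomp}, $\Sigma u-p=\sum_E\alpha_Ex_E$, where each $E$ is a partial injection of size at most $e+1$ containing a cycle. The function
$$u-\sum_E\frac{\alpha_E}{n-|E|}\,u_E$$
agrees with $u$ on cyclic orders, and its image under $\Sigma$ is $p$. Apply Lemma \ref{lem:all}(1) to it.

\smallskip
For the other parts we need two constructions. Say that a marked function has depth at least $k$ if each $u(\cdot,a)$ does. Let $\rho\in S(B)$ have $k-1$ cycles, and put $i=|B|$ and $Y=X\setminus B$. Suppose that $1\le i\le e$.
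\begin{itemize}
\item[(I)] From a marked function $u'$ for $Y$, form the function equal to $u'(\pi,a)$ at $(\rho\pi,a)$ for $a\in Y$, and zero elsewhere. This takes $\cM,\cR,\cC$ for $(Y,e-i)$ into the corresponding spaces for $(X,e)$.
\item[(II)] From $a_0\in B$ and $p\in F_{e-i}(Y)$, form the function equal to $x_\rho p$ when the mark is $a_0$, and zero otherwise. It lies in $\cM$, and hence in $\cR$, because the factor $x_{a_0\rho(a_0)}$ is constant once $\sigma(a_0)$ is prescribed.
\end{itemize}
Both constructions give depth at least $k$. Among permutations with exactly $k$ cycles, they are supported on the $\rho\gamma$ with $\gamma\in CO(Y)$.

\smallskip
(2) Let $u\in\cR$ and $v\in\cC$ agree on cyclic orders. Then $w=u-v$ has depth at least $k$ for some $k\ge2$. We will change $u$ and $v$, away from cyclic orders, so that $w$ has depth at least $k+1$. Repeating this makes $u=v$, and Lemma \ref{lem:all}(2) finishes the proof.

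By \eqref{eq:zeroext}, extending $w$ by zero gives $\Phi\in F_{e+1}(X+z)$ of depth at least $k$. Theorem \ref{thm:tables} applies to $\Phi$, since $n+1\ge2(e+1)+2$. If $\sigma$ has $k$ cycles and $w(\sigma,a)\ne0$, then $\sigma^{az}$ has a cycle of length at least $n-e$. So $\sigma=\rho\gamma$ with $1\le i=|\rho|\le e+1$, and this expression is unique because $n\ge 2e+3$.

Fix such a $\rho$, with $B$ and $Y$ as above. Part (b) of the theorem, applied to $\Phi$ and to $\Sigma w\in F_e(X)$, gives the following.
\begin{itemize}
\item For $a\in Y$, we have $w(\rho\gamma,a)=\Phi_\rho(\gamma^{az})$, with $\Phi_\rho\in V_{e+1-i}(Y+z)$.
\item For $a\in B$, the function $\gamma\mapsto w(\rho\gamma,a)=\Phi_{\rho^{az}}(\gamma)$ lies in $V_{e-i}(Y)$.
\item $(\Sigma w)_\rho\in V_{e-i}(Y)$.
\end{itemize}
Let $w'(\gamma,a)=w(\rho\gamma,a)$ for $a\in Y$. The last two statements give $\Sigma w'\in V_{e-i}(Y)$.

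If $i=e+1$, then $w'$ is constant with sum zero, and the values with $a\in B$ vanish. There is nothing to correct. If $i\le e$, then $w'$ lies in $\ol\cG$ for $(Y,e-i)$, and $|Y|\ge2(e-i)+4$. By (1), $w'$ lies in $\ol\cR+\ol\cC$ for $(Y,e-i)$. Construction (I) now matches the values $w(\rho\gamma,a)$ with $a\in Y$, and (II) matches those with $a\in B$.

Summing over $\rho$, we obtain $u_1\in\cR$ and $v_1\in\cC$ of depth at least $k$ such that $w-(u_1-v_1)$ has depth at least $k+1$. Replace $u$ and $v$ by $u-u_1$ and $v-v_1$.

\smallskip
(3) Let $p\in\cP$ and $q\in\cM$ agree on cyclic orders, and suppose $w=p-q$ has depth at least $k\ge2$. As before, it is enough to raise the depth, since in the end Lemma \ref{lem:all}(3) applies.

We have $w\in\cR\cap\cC$. Apply Theorem \ref{thm:tables} in degree $e$ to each function $w(\cdot,a)$ and to each function $\sigma\mapsto w(\sigma,\sigma^{-1}(b))$. Among permutations with $k$ cycles, $w$ is supported on the $\rho\gamma$ with $1\le i=|\rho|\le e$. For such a $\rho$, the function $w'$ lies in $\ol\cR\cap\ol\cC$ for $(Y,e-i)$. Moreover $\gamma\mapsto w(\rho\gamma,a)$ lies in $V_{e-i}(Y)$ for each $a\in B$.

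Since $|Y|\ge2(e-i)+3$ and $e-i+1\le e$, part (2) applies. It expresses $w'$ as the restriction of $p'+q'$, with $p'\in F_{e-i}(Y)$ and $q'$ in $\cM$ for $(Y,e-i)$. Use $x_\rho p'$ as the correction in $\cP$, and apply (I) to $q'$. For each mark $a\in B$, what remains is $w(\rho\gamma,a)-p'(\gamma)$. This lies in $V_{e-i}(Y)$, so (II) matches it by an element of $\cM$. Summing over $\rho$ raises the depth of $w$ without changing $p$ or $q$ on cyclic orders.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:glue}]
Put $u(\gamma,a)=g(\gamma)$. The hypothesis and Lemma \ref{lem:lower}(1) show that $u\in\ol\cM$. Since $\cM\subseteq\cR$, we get $g\in V_e(X)$, and so $u\in\ol\cP$. Apply Lemma \ref{lem:one}(3).
\end{proof}

\section{The case of several tables}\label{sec:proof}

We now prove Theorem \ref{thm:tables} by induction on $j$. It is immediate for $k=1$. It is also immediate for $j=0$, since a constant of depth at least $2$ is zero. So let $j\ge1$ and $k\ge2$, and put $N=n-j-1$. Then
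$$N\ge j+1\ge2,\qquad n\le2N.$$
Call a permutation of $X$ \emph{short} if all its cycles have length at most $N$. Part (a) says that $f$ vanishes on short permutations with $k$ cycles.

\subsection{People who sit alone}

The function $L_cf\in F_{j-1}(X-c)$ has depth at least $k-1$. When $\tau$ has exactly $k-1$ cycles, $L_cf(\tau)=-Nf(\tau^{cc})$. The theorem for $(n-1,j-1)$ thus proves (a) whenever $\sigma$ has a fixed point, and (b) whenever $\rho$ has one.

For each $\rho$ with $k-1$ cycles, a fixed point, and $|\rho|\le j$, choose $h\in F_{j-|\rho|}$ extending $f_\rho$, and subtract $x_\rho h$ from $f$. This keeps the depth at least $k$, and changes no value at a permutation without fixed points. So we may assume that
\begin{equation}\label{eq:nofixed}
f(\sigma)=0\quad\text{whenever $\sigma$ has $k$ cycles and a fixed point.}
\end{equation}

\subsection{No large table}

Each $T_{abc}f$ has depth at least $k$, and the theorem for $(n-2,j-1)$ applies to it. Part (a) says that it vanishes on permutations with $k$ cycles, all of length at most $N-1$. Taking $b=\tau(a)$, we obtain
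\begin{equation}\label{eq:star}
Nf(\tau^{ac})=\Sigma_cf(\tau)
\end{equation}
under the following conditions: $\tau\in S(X-c)$ has $k$ cycles, its cycle through $a$ has length between $2$ and $N$, and its other cycles have length at most $N-1$.

Let $\sigma$ be short, with $k$ cycles and no fixed point. There are three cases.

\smallskip
\emph{Case 1: all cycles have length two.} Let $(a_0\,c)$ be one of them, and delete $c$ to get $\tau$. For $a\ne a_0$, the permutation $\tau^{ac}$ fixes $a_0$. So \eqref{eq:nofixed} gives $\Sigma_cf(\tau)=f(\sigma)$.

Choose $a$ in another cycle. Then \eqref{eq:star} applies. This is clear for $N\ge3$; for $N=2$ we have $n=4$, and the only other cycle of $\tau$ is $(a_0)$. The left side of \eqref{eq:star} is zero, so $f(\sigma)=0$.

\smallskip
\emph{Case 2: some cycle has length at least three, and the cycle type is not $(N,N)$.} Delete a person $c$ from a longest cycle to get $\tau$. Since $n\le2N$, every cycle of $\tau$ has length between $2$ and $N-1$. Thus \eqref{eq:star} holds for all $n-1$ choices of $a$. Adding them gives
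$$N\,\Sigma_cf(\tau)=(n-1)\,\Sigma_cf(\tau).$$
As $n-1=N+j>N$, we get $\Sigma_cf(\tau)=0$. Now \eqref{eq:star} gives $f(\sigma)=0$.

\smallskip
\emph{Case 3: the cycle type is $(N,N)$, with $N\ge3$.} Here $k=2$, $n=2N$, and $j=N-1$. Let $\rho$ be any cyclic order on a set $B$ of $N-1$ people, and let $Y=X\setminus B$. For $c\in Y$ and $\gamma\in CO(Y-c)$, equation \eqref{eq:star} gives
\begin{equation}\label{eq:NN}
Nf_\rho(\gamma^{ac})=\Sigma_cf(\rho\gamma)\qquad\text{for each of the $N$ people }a\in Y-c.
\end{equation}
Adding these equations shows that the terms with $a\in Y-c$ already make up all of $\Sigma_cf(\rho\gamma)$. Therefore
\begin{equation}\label{eq:sumzero}
\sum_{a\in B}f(\rho^{ac}\gamma)=0.
\end{equation}

Equation \eqref{eq:NN} also says that $f_\rho$ does not change when one person moves to another gap. Such moves connect $CO(Y)$, so $f_\rho$ is constant. Hence $\Sigma_cf(\rho\gamma)$ does not depend on $\gamma$.

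Now let $a\in B$ and $b=\rho(a)$, and delete $b$ from $\rho$ to get a cycle $\rho'$ with $|\rho'|=j-1$. By part (b) for $T_{abc}f$, the function
$$(T_{abc}f)_{\rho'}(\gamma)=Nf(\rho^{ac}\gamma)-\Sigma_cf(\rho\gamma)$$
lies in $V_0$. So $f(\rho^{ac}\gamma)$ does not depend on $\gamma$.

Every permutation of type $(N,N)$ has the form $\rho^{ac}\gamma$, and either of its cycles may serve as $\gamma$. The value of $f$ on this type therefore depends only on which people share a table. The $N-1$ terms of \eqref{eq:sumzero} are then equal, and so they are zero. This proves (a).

\subsection{One large table}

It remains to prove (b) for $\rho\in S(B)$ with $k-1$ cycles and no fixed point. Put $i=|B|$, so that $i\ge2$. We use downward induction on $i$. The case $i=j+1$ follows from (a).

Let $i\le j$, and put $t=j-i$ and $Y=X\setminus B$. Fix $c\in Y$, and define
$$h(\gamma)=\Sigma_cf(\rho\gamma)\qquad(\gamma\in CO(Y-c)).$$
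We apply part (b) for $T_{abc}f$ twice.

First take $a\in B$ and $b=\rho(a)$. Deleting $b$ from $\rho$ gives $\rho'$, with $k-1$ cycles and $|\rho'|=i-1$. Then
$$Nf_{\rho^{ac}}-h=(T_{abc}f)_{\rho'}\in V_t(Y-c).$$
By the downward induction, $f_{\rho^{ac}}\in V_{t-1}(Y-c)$. Hence $h\in V_t(Y-c)$.

Next take distinct $a,b\in Y-c$. On the cyclic orders $\gamma=\omega^{ab}$, which are those granting $(a,b)$, we have
$$Nf_\rho(\gamma^{ac})-h(\gamma)=(T_{abc}f)_\rho(\omega),\qquad (T_{abc}f)_\rho\in V_{t-1}(Y-b-c).$$
By Lemma \ref{lem:lower}(1), the left side agrees on this set with an element of $V_{t-1}(Y-c)$. Multiply these elements by $x_{ab}$ and sum over $b$. This shows that $\gamma\mapsto Nf_\rho(\gamma^{ac})-h(\gamma)$ lies in $V_t(Y-c)$.

Together, the two steps show that $\gamma\mapsto f_\rho(\gamma^{ac})$ lies in $V_t(Y-c)$ for all distinct $a,c\in Y$. Put $e=t+1$. Because $i\ge2$, we have
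$$e\le j-1\qquad\text{and}\qquad|Y|=n-i\ge2j+2-i\ge2e+2.$$
So Proposition \ref{prop:glue} is available from the induction on $j$, and it gives $f_\rho\in V_t(Y)$. This completes the proof of Theorem \ref{thm:tables}. \qed

\section{Nil algebras and matrix invariants}\label{sec:algebra}

In this section the field has characteristic zero. All the spaces involved are defined over $\Q$, so the results above apply. The translations we use go back to Razmyslov \cite{Razmyslov} and Procesi \cite{Procesi}; see also \cite[Section 2]{Goel}.

Let $W_{N,m}$ be the $S_m$-module of multilinear polynomials in $m$ noncommuting variables that follow from the identity $x^N=0$ for algebras without unit. It is spanned by the multilinear expressions
\begin{equation}\label{eq:nil}
\sum_{\pi\in S_N}u\,w_{\pi(1)}\cdots w_{\pi(N)}\,v,
\end{equation}
where the $w_i$ are nonempty words and $u,v$ are possibly empty words.

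\begin{cor}\label{cor:nil}
For $N\le m\le2N-1$,
$$\dim W_{N,m}=\sum_{\mu\vdash m-N}d_{(N+1,\mu)}\,d_{(N,\mu)}.$$
The character of $W_{N,m}$ is the restriction to $S_m$ of \eqref{eq:char}, with $n=m+1$ and $j=m-N$.
\end{cor}

\begin{proof}
Read each cyclic order as a word, starting just after person $n$ and omitting $n$. A $j$-neighbor ballot $E$ joins the people into $n-j=N+1$ runs. If these are $v\,n\,u$ and $w_1,\dots,w_N$, then the sum of the cyclic orders granting $E$ is \eqref{eq:nil}. So $W_{N,m}\simeq V_j(n)$ as $S_m$-modules, for every $m\ge N$. The condition $n\ge2j+2$ is $m\le2N-1$.
\end{proof}

Next consider polynomial invariants of $r$ matrices of size $N\times N$ under simultaneous conjugation. A permutation in $S_n$ gives a multilinear invariant of $n$ matrices, the product of the traces along its cycles. The theorem of Razmyslov and Procesi says that the resulting map from the group algebra to the multilinear invariants is onto, and that its kernel is the sum of the blocks with more than $N$ rows. By Proposition \ref{prop:blocks}, this kernel is $F_{n-N-1}$ multiplied pointwise by the sign character.

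\begin{theorem}\label{thm:matrices}
For all $N$ and $r$, a minimal homogeneous generating set of the ring of invariants of $r$ matrices of size $N\times N$, in characteristic zero, satisfies no nonzero polynomial relation of degree at most $2N$. Here degrees are measured in the matrix entries.
\end{theorem}

\begin{proof}
The number of minimal generators in each degree does not depend on their choice. The assertion is that the polynomial ring on them has the same dimension as the ring of invariants in each degree up to $2N$. So we may take the generators to be a multihomogeneous basis of a $GL_r$-stable space $H$. We may also assume $r\ge2N$, since a smaller $r$ is recovered by restricting the multidegrees.

In degree $m$, the decomposable multilinear invariants are spanned by the permutations with at least two cycles. The sign is constant on $m$-cycles. So the number of multilinear generators in $m$ given matrices is
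$$g_m=(m-1)!-\dim V_{m-N-1}(m),$$
which is $(m-1)!$ when $m\le N$.

Let $n\le2N$ and $j=n-N-1$, so that $n\ge2j+2$. The part of $\operatorname{Sym}(H)$ that is multilinear in the first $n$ matrices has dimension $\sum_\Pi\prod_{Y\in\Pi}g_{|Y|}$, where $\Pi$ runs over the set partitions of $\{1,\dots,n\}$. At most one part of $\Pi$ has more than $N$ elements. The sum is therefore
\begin{equation}\label{eq:free}
n!-\sum_{i=0}^{j}\binom ni\,i!\,\dim V_{j-i}(n-i).
\end{equation}
By \eqref{eq:count}, this equals $n!-\phi_j(n)$, which is the dimension of the multilinear invariants.

Thus the kernel of the surjection from $\operatorname{Sym}(H)$ onto the invariants has no multilinear part in degree $n$. A nonzero polynomial representation of $GL_r$ of degree $n\le r$ always has such a part. So the kernel is zero in degree $n$.
\end{proof}

\begin{remark}\label{rem:sharp}
Neither range can be extended. At $(n,j)=(5,2)$ and $(7,3)$, formula \eqref{eq:dim} would give $28$ and $830$, which exceed $(n-1)!$.

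For general $j=N\ge2$, the failure can be read from known Poincar\'e series. The alternating multilinear invariants have series $\prod_{i=1}^{N}(1+t^{2i-1})$. Those alternating in all but one additional matrix have series
$$(1+t+\dots+t^{2N-1})\prod_{i=1}^{N-1}(1+t^{2i-1}),$$
where $t$ counts the alternating matrices \cite{BPS}. Suppose there were no relation through degree $2N+1$ for large $r$. Separating the generator that contains the additional matrix, we would find that the second series divided by the first counts generators, through $t^{2N}$. But the coefficient of $t^{2N}$ in this quotient is $-1$. So there is a relation of degree $2N+1$.

The count \eqref{eq:free} is still valid at $n=2N+1$, and it must now exceed $n!-\phi_j(n)$. Hence $\dim V_j(2j+1)$ is strictly less than the right side of \eqref{eq:diff}, which still equals the right side of \eqref{eq:dim}.
\end{remark}

\section{Further work and acknowledgments}

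We have not determined $V_j(n)$ for $n\le2j+1$. Some questions that remain are these.
\begin{itemize}
\item How many requests are needed before nothing is lost? By the proof of Corollary \ref{cor:nil}, $V_j(n)$ is the whole profile space exactly when $x^{n-j-1}=0$ forces all products of length $n-1$ to vanish. A full answer would thus determine the Nagata--Higman index of $x^N=0$. For $N\ge3$, this index is known to lie between $N(N+1)/2$ and $N^2-2$; see \cite{Goel}.
\item Formula \eqref{eq:dim} counts pairs of standard tableaux. Can these pairs be matched with a set of ballots whose counts determine all the others?
\item Formula \eqref{eq:char} has signs. A positive rule for the multiplicities of the Specht modules would help in interpreting them as kinds of preference.
\item A voter may want two people to be adjacent without caring who is on the left. The corresponding question for cyclic orders up to reversal is not treated here.
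\end{itemize}

The ballots that prompted this paper are those of \cite{CHMN}. The operator $L_c$ is, up to signs, the classical substitution of the identity matrix in a trace identity, and the effect of forbidding fixed points was worked out in every degree in \cite{LLR}. Lowering the degree by comparing two permutations that differ by a transposition is also a standard device. The argument here combines these two operations into $T_{abc}$, and uses Proposition \ref{prop:glue} to close the induction.

\end{document}
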